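# How Slowly Q-Learning Traders Forget Their Training Market

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dou, Goldstein, Li, and Yang (2026) train Q-learning traders in one market, freeze them, and deploy them in another. We ask how long training matters if the algorithms keep learning. We study the mean Boltzmann Q-learning dynamics of price-only traders who share their learning parameters and choose a demand slope from the real line. Their average slope moves prices, subject to projection onto a compact interval on which market depth is positive. Average demand converges to rational-expectations demand from every training market, but any initial error disappears only at a power-law rate. The sharp exponent is the ratio of deployment to training price variance, capped at one. It does not depend on the learning speed, the exploration temperature, or the discount factor. Cumulative deployment regret from an initial error is finite if and only if the training price variance is less than twice the deployment price variance. For undiscounted algorithms at vanishing temperature, we bound first-passage times by an explicit exponential. Its exponent is exact when the algorithms must raise their slope toward a positive equilibrium value. In the original calibration, each result reverses part of the ranking of training markets that holds for frozen algorithms.

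**Keywords:** AI Trading, Reinforcement Learning, Deployment Regret, Long Memory, Level-k Reasoning.
**JEL Classification:** C73, D83, G14.

## 1 Introduction

A trading algorithm is rarely used in the market in which it was trained. Dou, Goldstein, Li, and Yang (2026), henceforth DGLY, measure the resulting loss. They train Q-learning traders against level-k humans, freeze the learned policies, and deploy them against investors with rational expectations. They call the shortfall deployment regret and give conditions under which it falls with the sophistication of the training market.

This loss might seem to be an artifact of freezing. An algorithm that keeps learning overwrites its old values, and DGLY show that learning on a fixed grid is exponentially stable under their regularity conditions. This paper asks how quickly a population of algorithms actually forgets its training when its own adjustment moves the prices from which it learns.

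We use DGLY's price-only economy, with the demand intercept fixed at zero as in their simulation. AI investors share a training history and learning parameters, and they choose a slope from the real line. Their values follow the mean dynamics of Q-learning. As in DGLY, the average slope is projected onto a compact set on which market depth is positive. That set may be arbitrarily wide, and we impose no contraction condition.

Our first result is that forgetting follows a power law. Let $P_0$ be the price variance in the training market and $P_*$ the equilibrium price variance in the deployment market. Any initial error in average AI demand decays with the sharp exponent

$$\theta=\min\{1,\;P_*/P_0\}.$$

The upper bound holds at every date, and the matching lower bound holds for time averages. Neither faster learning nor more exploration changes the exponent. Cumulative deployment regret is infinite exactly when $P_0\ge 2P_*$, that is, when prices in training were at least $\sqrt2$ times as volatile as prices in deployment.

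The reason is that a Q-learner revises only the schedules it tries. A volatile market punishes unusual slopes heavily, so the algorithm leaves training with very low opinions of them. In a calmer market those slopes deserve more weight, but the old opinions keep the algorithm from trying them.

Our second result concerns large errors. For undiscounted algorithms with a small temperature $\kappa$, the time needed to reach a given slope on the way to equilibrium is at most $e^{(\Delta+o(1))/\kappa}$. The barrier $\Delta$ is the largest *favorable* profit surprise along the way. The bound is attained whenever the algorithms must raise their slope toward a positive equilibrium value. Algorithms that earn more than they were trained to expect can therefore keep a wrong schedule for an exponentially long time.

Both results change the ranking of training markets. In DGLY's calibration, frozen algorithms improve from training level 0 to level 1 to level 2. With continued learning, level 0 has a better forgetting exponent than level 1. At low temperature, level 1 first comes close to equilibrium exponentially sooner than level 2.

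**Contributions and related literature.** The closest work is DGLY. They prove global convergence on a finite grid under a contraction condition, and local convergence without it. They allow private signals, heterogeneous algorithms, and sampling noise, which we do not. In our narrower setting, we obtain convergence for any strength of price feedback and determine its rate. There is no conflict with their exponential bound, whose global rate is proportional to a lower bound on choice probabilities that vanishes as the action set expands. Shimao (2026) also separates frozen deployment from retraining, with a focus on price informativeness.

The qualitative point that avoided actions keep stale values goes back at least to Denrell and March (2001). Asker, Fershtman, and Pakes (2022) and Banchio and Mantegazza (2024) connect it to supra-competitive pricing. Goll, Heitzig, and Barfuss (2025) document long transients and persistent oscillations in the mean dynamics of Boltzmann Q-learning in the prisoner's dilemma. Dolgopolov (2024) and Xu and Zhao (2026) study stochastic stability, and the latter estimate convergence times from simulations. We add exact exponents in a market with endogenous prices, one of which depends only on two price variances.

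Obtaining a power law from exponentially distributed waiting barriers is familiar from the trap model of Bouchaud (1992). Our main technical step compares each schedule with its mirror image about the equilibrium slope. This turns the learning dynamics into a linear averaging system with time-varying weights. We then use two established tools for such systems: contraction of the range (Moreau, 2004), and convex functionals weighted by an adjoint solution (Michel, Mischler, and Perthame, 2005; Touri and Nedić, 2014).

## 2 The Baseline Model

### 2.1 Model Setup

**Assets and human investors.** In each period, an asset in zero net supply pays $v\sim\mathcal N(0,\sigma_v^2)$. Noise traders independently demand $z\sim\mathcal N(0,\sigma_z^2)$. Humans trade on private signals. When the average AI slope is $m$, the market clears at

$$p=\frac{\zeta v+z}{\xi(m)},$$

where $\zeta>0$ is constant and market depth $\xi(m)$ is affine and strictly increasing.

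DGLY's test market has this form. It contains a mass $\phi>0$ of AI investors and a mass $\psi$ of humans. Some humans ignore the information in prices. The others have rational expectations and know the current $m$. By DGLY's Proposition 34, $\xi(m)=(\psi/\gamma+\phi m)/\Lambda$, where $\gamma>0$ is the common trading cost and neither $\zeta$ nor $\Lambda>0$ depends on $m$. A market with fixed level-k human demands also has this form.

**AI investors.** An AI investor with slope $y\in\mathbb R$ demands $-yp$ and pays $\gamma(yp)^2/2$. Its expected profit is

$$\Pi(y;m)=H(m)\Big[yT(m)-\frac{y^2}{2}\Big],\tag{1}$$

where

$$H(m)=\gamma\,\frac{\zeta^2\sigma_v^2+\sigma_z^2}{\xi(m)^2}=\gamma\operatorname{Var}(p),\qquad T(m)=\frac1\gamma\Big[1-\frac{\zeta\sigma_v^2\,\xi(m)}{\zeta^2\sigma_v^2+\sigma_z^2}\Big].$$

The best response can be written $T(m)=m_*-\lambda(m-m_*)$ with $\lambda>0$. Its fixed point $m_*$ is the rational-expectations slope. We assume $\xi(m_*)>0$, which always holds in the test market, and write $P_*=H(m_*)/\gamma$.

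**Training.** The algorithms have converged in a training market with the same trading cost, price variance $P_0>0$, and optimal slope $m_0\ne m_*$. With discount factor $\rho\in[0,1)$, their values are

$$Q_0(y)=\Pi_0(y)+\frac{\rho}{1-\rho}\max\Pi_0,\qquad \Pi_0(y)=\gamma P_0\Big[ym_0-\frac{y^2}{2}\Big].\tag{2}$$

The two markets may differ in human sophistication, signal quality, population shares, or noise trading.

### 2.2 Learning after Deployment

Fix any compact interval $K$ on which $\xi>0$ and whose interior contains $m_*$. Let $\hat m$ denote the projection of $m$ onto $K$. With temperature $\kappa>0$, the policy and its mean are

$$f_t(y)=\frac{e^{Q_t(y)/\kappa}}{Z_t},\qquad Z_t=\int e^{Q_t(y)/\kappa}\,dy,\qquad m_t=\int yf_t(y)\,dy.$$

With learning speed $\alpha>0$, values follow

$$\partial_tQ_t(y)=\alpha f_t(y)\big[\Pi(y;\hat m_t)+\rho\max Q_t-Q_t(y)\big].\tag{3}$$

Equation (3) is the continuous-action, atomistic counterpart of DGLY's mean dynamics (A27). The factor $f_t(y)$ appears because a schedule is updated only when it is used. Time corresponds to the cumulative step size multiplied by the grid mesh. We take (3) as the model and make no claim about the stochastic recursion. Appendix A.1 shows that (3) has a unique global solution with $Q_t-Q_0$ bounded and continuous.

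**Deployment regret.** Following DGLY, regret is the profit lost by the average schedule relative to a best response:

$$\mathcal R_t=\max_y\Pi(y;\hat m_t)-\Pi(m_t;\hat m_t)=\tfrac12H(\hat m_t)\big[m_t-T(\hat m_t)\big]^2.\tag{4}$$

Like their measure, it excludes the cost of exploring around the average.

## 3 Power-Law Forgetting

**Theorem 1 (The forgetting exponent).** *In the model of Section 2, fix any $\alpha,\kappa,\lambda>0$ and $\rho\in[0,1)$, and let $\theta=\min\{1,P_*/P_0\}$.*

1. *For every $\varepsilon>0$, $|m_t-m_*|=O(t^{-\theta+\varepsilon})$. In particular, $m_t\to m_*$.*
2. *There is $c>0$ such that, for all large $t$,*

$$\frac1t\int_0^t|m_{t'}-m_*|\,dt'\ \ge\ c\,t^{-\theta}\sqrt{\log t}.$$

*Hence the time-averaged error is $t^{-\theta+o(1)}$.*

The proof is in Appendix A. Market depth and price variance have nonzero derivatives in $m$, so they inherit the same exponent. Because $\theta\le1$, the cumulative absolute error is infinite however close the training market is to the deployment market.

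For intuition, consider a slope at a large distance $x$ from $m_*$. Training leaves it with a probability of roughly $\exp(-\gamma P_0x^2/2\kappa)$. By date $t$, the algorithms have therefore reassessed only the slopes with $\gamma P_0x^2/2\kappa\le\log t$. The equilibrium policy has tails of order $\exp(-\gamma P_*x^2/2\kappa)$, so it puts mass of about $t^{-P_*/P_0}$ on the remaining slopes. The temperature cancels, because more exploration speeds up reassessment but also widens the range that must be reassessed. The cap at one arises because a slope that is now overvalued loses probability only at a rate of about $1/t$.

This intuition holds prices fixed. In the model, a change in $m_t$ alters the peak, the curvature, and the level of profits, and all three affect which schedules are sampled. The proof shows that this feedback neither sustains cycles nor changes the exponent.

**Corollary 2 (A volatility threshold).** *Under the assumptions of Theorem 1,*

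$$\int_0^\infty\mathcal R_t\,dt<\infty\quad\Longleftrightarrow\quad P_0<2P_*.$$

*If $P_0\ge2P_*$, cumulative regret up to date $t$ is $t^{\,1-2P_*/P_0+o(1)}$.*

A frozen algorithm accumulates regret linearly. Continued learning always improves the exponent, but the improvement vanishes as the training market becomes more volatile.

## 4 Profit Surprises and the Speed of Adjustment

### 4.1 The Adjustment Barrier

Theorem 1 describes the end of the transition at a fixed temperature. We now ask how long a large error survives when exploration is limited. Let $\rho=0$ and $m_0\in K$. For a target $r_1$ strictly between $m_0$ and $m_*$, define

$$\tau_\kappa(r_1)=\inf\{t:m_t=r_1\},\qquad \Delta(r_1)=\max_{r\text{ between }m_0\text{ and }r_1}\big[\Pi(r;r)-\Pi_0(r)\big]^+.$$

The term in brackets is a profit surprise. It compares what slope $r$ earns when all AI investors use it with what it earned in training.

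**Theorem 3 (Low-temperature adjustment).** *Let $\rho=0$ and $m_0\in K$, and hold all parameters other than $\kappa$ fixed. Then*

$$\limsup_{\kappa\to0}\ \kappa\log\big(1+\tau_\kappa(r_1)\big)\le\Delta(r_1).$$

*If $m_*>\max\{m_0,0\}$, the limit exists and equals $\Delta(r_1)$.*

The proof is in Appendix B. In the other configurations we prove only the upper bound. The theorem concerns first passage and does not exclude later overshooting.

Algorithms reconsider slopes in the order of their training values, so the set of reconsidered slopes expands outward from $m_0$. When its frontier is at $r$ and the population trades there, the schedule in use has value $\Pi(r;r)$. The next schedule still carries a value near $\Pi_0(r)$. A positive difference makes the next step exponentially rare.

Price feedback adds to the delay. For $0<r<m_*$, we have $\Pi(r;r)>\Pi(r;m_*)$. A population that supplies too little liquidity thus raises its own profits, which makes it less likely to try anything else.

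**Corollary 4 (Two kinds of memory).** *Let $\rho=0$ and $m_0\in K$.*

1. *If $m_0>m_*>0$ and $P_0>P_*$, every target is reached within time $e^{o(1/\kappa)}$, but $\theta<1$.*
2. *If $m_*>\max\{m_0,0\}$ and $P_0\le P_*$, then $\theta=1$, but reaching a target $r_1>0$ takes time at least $\exp\{[\gamma P_0r_1(m_*-m_0)-o(1)]/\kappa\}$.*

### 4.2 Training Sophistication Revisited

Consider the most favorable calibration in DGLY's Figure 7. It sets $\sigma_v=\gamma=1$ and $\sigma_z=0.2$, with unit human signal noise. The masses of cursed, strategic, and AI investors are $(0.3,0.3,0.4)$. The test market has $m_*\approx0.018$ and $P_*\approx0.607$. Evaluating DGLY's equilibrium formulas gives the following rounded values, with $K$ chosen to contain every listed $m_0$. The last column applies Corollary 4 to targets near $m_*$.

| Training market | $m_0$ | $P_0$ | Frozen regret | $\theta$ | First passage as $\kappa\to0$ |
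|---|---|---|---|---|---|
| Level 0 | −0.200 | 0.481 | 0.0533 | 1 | exponential |
| Level 1 | 0.096 | 0.672 | 0.0046 | 0.90 | subexponential |
| Level 2 | −0.007 | 0.589 | 0.0005 | 1 | exponential |
| Level ∞, with $\sigma_z=1$ | 0.765 | 1.438 | 0.21 | 0.42 | subexponential |

Frozen regret falls sharply from level 0 to level 2. With continued learning, however, the level-0 population eventually has a smaller time-averaged error than the level-1 population. At low temperature, the level-1 population first enters a small neighborhood of $m_*$ exponentially sooner than the level-2 population, although it starts with about nine times the regret.

The last row shows that sophistication cannot offset a volatility mismatch. These algorithms were trained against fully sophisticated humans, yet their cumulative regret is infinite at every learning speed and temperature.

# Appendix

## A Proofs for Power-Law Forgetting

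We first rewrite (3) as an averaging system and show that the error is small on average over every long window. This pins down the tails of the policy, from which both bounds follow.

Positive constants $C,c$ may change from line to line. They may depend on the model parameters and on $\varepsilon$, but not on the arm, the date, or the cutoff $X$. The only properties of $H$ used here are that it is positive and Lipschitz on $K$. Reflecting $y\mapsto-y$ if necessary, we may therefore assume $\delta:=m_0-m_*>0$.

### A.1 Bounds and a change of clock

Because $e^{Q_0/\kappa}$ is Gaussian, (3) is a locally Lipschitz equation for $Q_t-Q_0$ in the space of bounded continuous functions. It therefore has a unique local solution.

Each $Q_t(y)$ lies in the convex hull of $Q_0(y)$ and the past targets $\Pi(y;\hat m)+\rho M$, where $M=\max Q$. Maximizing over $y$, and separately evaluating at $y=0$, gives on any compact time interval

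$$\sup M\le\max\{M_0,\ C+\rho\sup M\},\qquad \inf M\ge\min\{Q_0(0),\ \rho\inf M\}.$$

Thus $M$ is uniformly bounded, and both values and targets lie between $-C(1+y^2)$ and $C-cy^2$. It follows that $c\le Z\le C$, that $m_t$ is bounded, and that the right side of (3) is bounded. The solution is global.

Use the clock $ds=\alpha\,dt/Z_t$. Since $ds/dt$ is bounded above and away from zero, it suffices to prove Theorem 1 in this clock. Put $x=y-m_*$, $u=m-m_*$, $\hat u=\hat m-m_*$, and

$$W(x,s)=e^{-Q(m_*+x)/\kappa},\qquad \pi(x,s)=\big[\Pi(m_*+x;\hat m)+\rho M\big]/\kappa.$$

Then

$$\partial_sW=-\pi-\log W,\qquad |\partial_sW|\le C(1+x^2),\qquad ce^{cx^2}\le W\le Ce^{Cx^2}.\tag{A1}$$

Write $h_0=\gamma P_0/\kappa$, $h_*=\gamma P_*/\kappa$, and $n(x)=h_*x^2/2$. By (1) and (2),

$$W(x,0)=\text{const}\cdot e^{h_0(x-\delta)^2/2},\qquad |\pi(x,s)+n(x)|\le C+Cx^2|u(s)|.\tag{A2}$$

### A.2 Mirror schedules

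For $x>0$, let $W_\pm=W(\pm x,s)$ and define

$$d=\frac{W_--W_+}{x},\qquad a=\frac{\log W_--\log W_+}{W_--W_+},\qquad \omega=\frac{x^2}{ZW_+W_-},$$

with $a=1/W_+$ when $W_-=W_+$. Let $b(s)=2\lambda H(\hat m)\hat u/(\kappa u)$, reading $\hat u/u$ as 1 at $u=0$. Since $u$ is bounded and $m_*$ is interior to $K$, $b$ is continuous and $c\le b\le C$.

By (1), $\pi(x,s)-\pi(-x,s)=-x\,b\,u$. The level of profits and the continuation value cancel in this difference. Hence

$$\partial_sd=-ad-bu,\qquad u=\int_0^\infty\omega d\,dx.\tag{A3}$$

The second identity is the definition of the mean, with the arms $x$ and $-x$ paired. Since $\delta>0$, we have $d(x,0)>0$. Solving the first equation shows that $d$ extends continuously to $x=0$.

By the mean value theorem, $1/\max W_\pm\le a\le1/\min W_\pm$. Together with (A1), this gives

$$\omega+\frac{b\omega}{a}\le Cx^2e^{-cx^2},\qquad \omega|d|\le Cx\Big(\frac1{W_+}+\frac1{W_-}\Big)\le Cxe^{-cx^2}.\tag{A4}$$

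Define the tail contribution $e_X(s)=\int_X^\infty\omega d\,dx$. Then $\epsilon_X:=\sup_s|e_X(s)|\to0$ as $X\to\infty$. On $[0,X]$, $a$ is bounded away from zero uniformly in time, so (A3) gives $|d|\le D_X$ for a constant $D_X$.

Finally, set $I(s)=\int_0^sbu\,ds'$ and $g=d+I$. Then (A3) becomes

$$\partial_sg=a(I-g),\qquad I'=b\int_0^X\omega\,(g-I)\,dx+be_X.\tag{A5}$$

Each $g(x,\cdot)$ moves toward $I$, and $I$ moves toward an average of the $g(x,\cdot)$.

### A.3 The error is small on average

By (A4), we can fix $X_0$ with $\int_{X_0}^\infty\sup_s(b\omega/a)\,dx\le1/4$. For $X\ge X_0$ and a horizon $S$, let $w_0(s)$ and $w(x,s)$, $x\in[0,X]$, solve the linear backward system

$$-w_0'=\int_0^X(aw-b\omega w_0)\,dx,\qquad -\partial_sw=b\omega w_0-aw,$$

with $w_0(S)=1$ and $w(\cdot,S)=0$.

**Lemma A1 (Adjoint weights).** *The weights are nonnegative, have total mass one, and put mass at most $1/4$ on $x>X_0$. Moreover, $w_0\ge c_0>0$, with $c_0$ independent of $X$ and $S$. For a $C^1$ function $\Psi$, let $B_\Psi(q,q')=\Psi(q)-\Psi(q')-\Psi'(q')(q-q')$. Then*

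$$\begin{aligned}\frac{d}{ds}\Big[w_0\Psi(I)+\int_0^Xw\Psi(g)\,dx\Big]={}&-\int_0^X\big[bw_0\omega B_\Psi(g,I)+awB_\Psi(I,g)\big]dx\\&+bw_0\Psi'(I)\,e_X.\end{aligned}\tag{A6}$$

*Proof.* In reversed time, the system moves mass between $w_0$ and $w$ at nonnegative rates. It thus preserves nonnegativity and total mass. Since $w_0\le1$, the second equation gives $w(x,s)\le\sup_{s'}(b\omega/a)(x,s')$, which proves the tail bound.

Let $a_0>0$ be a lower bound for $a$ on $[0,X_0]$. Then $-w_0'\ge a_0(3/4-w_0)-Cw_0$, so $w_0\ge3a_0/[4(a_0+C)]$. Differentiating and substituting (A5) gives (A6). ∎

**Lemma A2 (Averaging).** *For every $\eta>0$ there is $C_\eta$ such that, for all $s_1<s_2$,*

$$\int_{s_1}^{s_2}|u|\,ds\le\eta(s_2-s_1)+C_\eta.$$

*Proof.* Take $S=s_2$ and $\Psi_\mu(q)=\sqrt{1+(q-\mu)^2}$. Let $\Phi(s)$ be the minimum over $\mu$ of the bracket on the left of (A6).

Any minimizer satisfies $|I-\mu|\le D_{X_0}+1$. Otherwise $\Psi_\mu'$ would have one sign, and modulus at least $1/\sqrt2$, on weights of mass at least $3/4$. Since $|\Psi_\mu'|\le1$ everywhere, the first-order condition would fail.

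At a minimizer, therefore, $\Psi_\mu''\ge c$ within distance one of $I$. This gives $B_{\Psi_\mu}(g,I)\ge c\min\{d^2,|d|\}$. Holding the minimizer fixed bounds the upper right derivative of the continuous function $\Phi$. By (A6) and convexity,

$$D^+\Phi\le-c\int_0^X\omega\min\{d^2,|d|\}\,dx+C\epsilon_X.$$

Also $0\le\Phi\le1+D_X$, as the choice $\mu=I$ shows.

For $\beta\in(0,1]$ we have $|d|\le\beta+\min\{d^2,|d|\}/\beta$. Combining this with (A3) and integrating,

$$\int_{s_1}^{s_2}|u|\,ds\le\Big(\epsilon_X+C\beta+\frac{C\epsilon_X}{\beta}\Big)(s_2-s_1)+\frac{C(1+D_X)}{\beta}.$$

Choose $\beta$ small and then $X$ large. ∎

### A.4 Tails of the policy

**Lemma A3.** *For $\varepsilon\in(0,1)$ and all $x\in\mathbb R$,*

$$W(x,s)\ge c\min\{e^{(1-\varepsilon)n(x)},\,s\}\quad\text{for all }s\ge0,$$

$$W(x,s)\le Ce^{(1+\varepsilon)n(x)}\quad\text{for all }s\ge W(x,0).$$

*Proof.* By (A2) and Lemma A2, there is $C'$ such that

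$$\int_{s_1}^{s_2}|\pi+n|\,ds\le(\varepsilon n+C')(s_2-s_1)+C'x^2.$$

Put $U^\pm=\exp\{n\pm(\varepsilon n+C'+1)\}$. On an interval where $W\ge U^+$, (A1) shows that $W$ changes by at most $-(s_2-s_1)+C'x^2$. On an interval where $W\le U^-$, it changes by at least $(s_2-s_1)-C'x^2$.

Apply each statement from the last crossing of the threshold, or from time zero if there is none. This yields

$$\min\{U^-,s\}-C'x^2\le W(x,s)\le\max\{U^+,\,W(x,0)-s\}+C'x^2.$$

The quadratic terms can be absorbed because $x^2\le CW$ and $x^2\le Ce^{n}$. ∎

### A.5 The upper bound

Let $V(x,s)$ be the diameter of the set $\{0\}\cup\{d(x',s):0\le x'\le x\}$.

**Lemma A4 (Range contraction).** *If $a\ge\underline a>0$ on $[0,x]\times[s_1,s_2]$, then*

$$V(x,s_2)\le e^{-\underline a(s_2-s_1)}V(x,s_1)+\frac C{\underline a}\sup_{[s_1,s_2]}|e_x|.$$

*Proof.* Adjoin to $[0,x]$ an extra point with $d\equiv0$. Then $V$ is the maximum of $d_i-d_j$ over a compact set of pairs. Its right derivative is the largest derivative among the maximizing pairs, and every such pair has $d_i\ge0\ge d_j$.

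If neither index is the extra point, the common term $bu$ cancels in (A3), and the derivative is at most $-\underline aV$. If only $j$ is the extra point, then $d\ge0$ on $[0,x]$, so $u\ge e_x$. The derivative is then at most $-\underline aV+C|e_x|$. The case in which only $i$ is the extra point is symmetric. If both are, $V$ and the derivative of that pair are zero.

Hence $D^+V\le-\underline aV+C|e_x|$, and the claim follows. ∎

*Proof of Theorem 1, part 1.* Fix $\varepsilon\in(0,1/4)$ and define $X(s)>0$ by $n(X(s))=(1-2\varepsilon)\theta\log s$. Since $\theta h_0\le h_*$, (A2) gives $W(x,0)\le s^{1-2\varepsilon+o(1)}\le s/2$ for $|x|\le X(s)$ and large $s$.

For $0\le x\le X(s)$, Lemma A3 then yields

$$a\ge\underline a(x):=ce^{-(1+\varepsilon)n(x)}\ \text{ on }[0,x]\times[s/2,s],\qquad \omega(x,s)\le Cx^2e^{-2(1-\varepsilon)n(x)}.$$

In this range, $s\,\underline a(x)\ge cs^\varepsilon$. Also $V(x,s/2)\le Cs$, by (A3) and the bound on $W(\cdot,0)$.

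For a constant $X_1$ to be chosen, let

$$E(s)=\int_{X_1}^\infty\omega|d|\,dx,\qquad \bar E(s)=\sup_{[s/2,s]}E.$$

For $X_1\le x\le X(s)$ we have $|e_x|\le E$, so Lemma A4 gives

$$|d(x,s)|\le V(x,s)\le Cse^{-cs^\varepsilon}+Ce^{(1+\varepsilon)n(x)}\bar E(s).\tag{A7}$$

Beyond $X(s)$, we use (A1), (A4), and Lemma A3:

$$\int_{X(s)}^\infty\omega|d|\,dx\le C\int_{X(s)}^\infty xe^{-(1-\varepsilon)n(x)}dx+C\int_0^\infty x\min\{s^{-1},e^{-cx^2}\}\,dx\le Cs^{-\theta'},$$

where $\theta'=(1-3\varepsilon)\theta$. Therefore, for large $s$,

$$E(s)\le\Big(C\int_{X_1}^\infty x^2e^{-(1-3\varepsilon)n(x)}dx\Big)\bar E(s)+Cs^{-\theta'}.$$

The constants do not depend on $X_1$. Choose $X_1$ so that the coefficient in parentheses is at most $1/4$.

Since $E$ is bounded, $N(S)=\sup_{s\le S}s^{\theta'}E(s)$ is finite and satisfies $N(S)\le2^{\theta'}N(S)/4+C$. Thus $E(s)=O(s^{-\theta'})$. Finally, $|u|\le CV(X_1,s)+E(s)$, which is $O(s^{-\theta'})$ by (A7). As $\varepsilon$ is arbitrary, part 1 follows. ∎

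### A.6 The lower bound

*Proof of Theorem 1, part 2.* Apply (A6) on $[0,S]$ with $\Psi(q)=q$, for which $B_\Psi=0$. Since $I(0)=0$,

$$I(S)\ge\int_0^Xw(x,0)\,d(x,0)\,dx-CS\epsilon_X.$$

The backward equation gives $w(x,0)=\int_0^Sbw_0\,\omega\,e^{-\int_0^sa}\,ds$. We know that $bw_0\ge c$ uniformly in $X$ and $S$, and that $d(x,0)>0$. Letting $X\to\infty$,

$$C\int_0^S|u|\,ds\ \ge\ I(S)\ \ge\ c\int_0^SF(s)\,ds,\tag{A8}$$

where

$$F(s)=\int_0^\infty\omega(x,s)\,d(x,0)\,e^{-\int_0^sa(x,s')\,ds'}\,dx.$$

The integrand is positive, so we may restrict it to any set of arms.

Let $x_s=\sqrt{2\log s/h_0}$ and $J_s=[x_s-\delta/2,\,x_s]$. By (A2), uniformly for $x\in J_s$ as $s\to\infty$,

$$W(x,0)=o(s),\qquad \frac{W(-x,0)}{x^2s}\to\infty.$$

By (A1), at all dates $s'\le s$ we then have $W(x,s')\le Cx^2s$, while $W(-x,s')$ stays within a factor of two of $W(-x,0)$. Hence $a(x,s')\le Cx^2/W(-x,0)=o(1/s)$. Also $d(x,0)\ge W(-x,0)/(2x)$. It follows that

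$$F(s)\ge c\int_{J_s}\frac{x}{W(x,s)}\,dx.\tag{A9}$$

*Case $\theta=1$.* Using $W(x,s)\le Cx^2s$ in (A9) gives $F(s)\ge c/(s\sqrt{\log s})$.

*Case $\theta<1$.* Here $n(x)\le n(x_s)=\theta\log s$ on $J_s$. Lemma A3, with $(1+\varepsilon)\theta<1$, gives $W(x,s/2)=o(s)$. By part 1 and (A2), $|\pi+n|\le C'$ on $J_s\times[s/2,s]$ for some $C'$. On this set, $\partial_sW\le-1$ whenever $W\ge e^{n+C'+1}$. Therefore $W(x,s)\le e^{n+C'+1}\le Cs^\theta$, and (A9) gives $F(s)\ge cs^{-\theta}\sqrt{\log s}$.

In both cases, (A8) yields $\int_0^S|u|\,ds\ge cS^{1-\theta}\sqrt{\log S}$ for large $S$. ∎

*Proof of Corollary 2.* We have $m-T(\hat m)=u+\lambda\hat u$, where $\hat u$ has the sign of $u$ and $|\hat u|\le|u|$. By (4), $cu^2\le\mathcal R\le Cu^2$.

Part 1 of Theorem 1 makes $\mathcal R$ integrable if $\theta>1/2$. If $\theta\le1/2$, it bounds cumulative regret above by $t^{1-2\theta+o(1)}$. Part 2 and the Cauchy–Schwarz inequality bound cumulative regret below by $ct^{1-2\theta}\log t$, which diverges when $\theta\le1/2$. ∎

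## B Proofs for Low-Temperature Adjustment

In this appendix $\rho=0$, constants are independent of $\kappa\le1$, and $o(\cdot)$ refers to $\kappa\to0$. The upper bound uses no monotonicity of $H$, so by reflection we may assume $m_0<r_1<m_*$. Write $G(r)=\Pi(r;r)$.

### B.1 Preliminaries

Use the clock $d\sigma=\alpha\,dt/(\kappa Z)$. With $W(y,\sigma)=e^{-Q(y)/\kappa}$, equation (3) becomes

$$\partial_\sigma W=Q-\Pi,\qquad |Q-\Pi|\le C(1+y^2),\qquad \partial_\sigma(1/Z)=\int(Q-\Pi)f^2\,dy.\tag{B1}$$

The bounds $-C(1+y^2)\le Q\le C-cy^2$ from Appendix A.1 are uniform in $\kappa$. Hence the *level* $L=\kappa\log Z$ satisfies $|L|\le C_0$. Since $f=e^{(Q-L)/\kappa}$, the same bounds give, for each fixed $\eta>0$ and uniformly in time,

$$\int_{\{Q\le L-\eta\}}(1+y^2)(f+f^2)\,dy=o(1).\tag{B2}$$

To a clock time $\Sigma$ attach a threshold $\ell=-\kappa\log\Sigma$ and a *frontier* $r\ge m_0$. The frontier solves $\Pi_0(r)=\ell$ if $\ell\le\Pi_0(m_0)$, and equals $m_0$ otherwise. In both cases $\ell\ge\Pi_0(r)$. The calendar time at $\Sigma$ is

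$$t=\frac1\alpha\int_\ell^\infty\exp\Big\{\frac{L(e^{-\ell'/\kappa})-\ell'}{\kappa}\Big\}\,d\ell'.\tag{B3}$$

Arms beyond the frontier keep their low values. To see this, fix $\varepsilon>0$ and let $\ell$ range over a bounded set. If $|y-m_0|\ge r-m_0+\varepsilon$, then $\Pi_0(y)\le\ell-c_\varepsilon(1+y^2)$ for some $c_\varepsilon>0$. For small $\kappa$, (B1) gives $W(y,\sigma)\ge W(y,0)/2$ on $[0,\Sigma]$. Thus

$$Q(y,\sigma)\le\ell-c_\varepsilon/2\qquad\text{if }|y-m_0|\ge r-m_0+\varepsilon\text{ and }\sigma\le\Sigma.\tag{B4}$$

### B.2 A bound on the level

Fix $\varepsilon\in(0,1)$ so small that $r_1+4\varepsilon<m_*$ and $\Gamma:=\varepsilon^2\min_KH/8\le\varepsilon$. Before the target is reached, $T(\hat m)\ge m_*$. By (1),

$$\Pi(y';\hat m)-\Pi(y;\hat m)\ge\Gamma\qquad\text{whenever }y+\varepsilon/2\le y'\le m_*.\tag{B5}$$

Choose $C_2$, independent of $\varepsilon$, such that $|\Pi(y;\hat m)-G(r)|\le C_2\varepsilon$ whenever $r\in[m_0,m_*]$ and both $y$ and $m$ are within $4\varepsilon$ of $r$. Define

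$$L_\circ=\begin{cases}\max\{\ell,\ G(r)+C_2\varepsilon\}&\text{if }r\le r_1+4\varepsilon,\\ \ell&\text{otherwise.}\end{cases}$$

**Lemma B1.** *Fix $C_1>0$. For all small $\kappa$, every clock time $\Sigma$ before the target is reached, with $\ell\in[-C_1,C_0]$, satisfies $L(\Sigma)\le L_\circ+\Gamma$.*

*Proof.* Let $N=\lceil4(C_0+C_1)/\Gamma\rceil$. We prove the following descent claim:

> If $A\in[4^{-N}\Sigma,\Sigma/4]$, $\bar L\ge L_\circ+\Gamma$, and $L\le\bar L$ on $[A,\Sigma]$, then $L\le\bar L-\Gamma/4$ on $[4A,\Sigma]$.

Starting from $A=4^{-N}\Sigma$ and $\bar L=C_0$, at most $N$ applications give the lemma. All $o(\cdot)$ terms below are uniform in $\Sigma$, $A$, and $\bar L$. Put $\bar r=\min\{r,r_1+4\varepsilon\}$.

*Step 1: arms behind the frontier have low values.* We show that

$$Q(y,\sigma)\le\bar L-\Gamma/2+o(1)\qquad\text{for }y\le\bar r-3\varepsilon,\ \sigma\in[2A,\Sigma].\tag{B6}$$

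If $\bar r<m_0+\varepsilon$, then $\bar r=r$ and (B4) covers these arms. So suppose $\bar r\ge m_0+\varepsilon$.

Every $y'\in[\bar r-3\varepsilon/2,\bar r-\varepsilon/2]$ then satisfies $|y'-m_0|\le r-m_0-\varepsilon/2$, so $W(y',0)=o(\Sigma)$. For $y\le y'-\varepsilon/2$, let $D=W(y)-W(y')$. By (B1) and (B5),

$$\partial_\sigma D\ge\Gamma-[Q(y')-Q(y)].\tag{B7}$$

In particular, $\partial_\sigma D\ge\Gamma$ whenever $D\le0$. Hence $D\ge0$ from time $W(y',0)/\Gamma$ onward, and so throughout $[A,\Sigma]$.

First take $y=y_1:=\bar r-3\varepsilon/2$ and let $y'$ range over $[\bar r-\varepsilon,\bar r-\varepsilon/2]$. This gives $Z\ge(\varepsilon/2)e^{Q(y_1)/\kappa}$, so $Q(y_1)\le\bar L+o(1)$ on $[A,\Sigma]$.

Next take $y'=y_1$ and $y\le\bar r-3\varepsilon$, and fix $\sigma\in[2A,\Sigma]$. If $Q(y_1)-Q(y)<\Gamma/2$ throughout $[A,\sigma]$, then (B7) gives $W(y,\sigma)\ge D(\sigma)\ge\Gamma A/2$. In that case $Q(y,\sigma)\le\ell+o(1)$. Otherwise, let $\sigma'$ be the last time in $[A,\sigma]$ at which $Q(y_1)-Q(y)\ge\Gamma/2$. Since $D$ increases on $[\sigma',\sigma]$,

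$$W(y,\sigma)\ge D(\sigma')\ge(e^{\Gamma/2\kappa}-1)\,W(y_1,\sigma').$$

Both cases imply (B6).

*Step 2: a high level cannot persist.* Call $\sigma\in[2A,\Sigma]$ *high* if $L(\sigma)\ge\bar L-\Gamma/4$. At a high time, (B6) gives $Q(y)\le L-\Gamma/5$ for $y\le\bar r-3\varepsilon$.

If $r>r_1+4\varepsilon$, then (B2) gives $m\ge r_1+\varepsilon-o(1)$ at any high time. This is impossible before the target is reached. So there are no high times, and the claim holds.

Now let $r\le r_1+4\varepsilon$. At a high time, (B4) and (B6) give $Q\le L-\Gamma/5$ outside $J=[r-3\varepsilon,r+\varepsilon]$. By (B2), $|m-r|\le4\varepsilon$, so $\Pi\le L_\circ\le\bar L-\Gamma$ on $J$.

The set $J'=\{Q\ge L-\Gamma/8\}$ lies in $J$ and has probability $1-o(1)$. On it, $Q-\Pi\ge\Gamma/2$. Using (B1), (B2), and the Cauchy–Schwarz inequality on $J'$,

$$\partial_\sigma(1/Z)\ge\frac\Gamma2\cdot\frac{1-o(1)}{4\varepsilon}-o(1)\ge\frac{\Gamma}{10\varepsilon}\qquad\text{at high times}.$$

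At high times we also have $1/Z\le\Sigma e^{-3\Gamma/4\kappa}=o(A)$. Hence some time in $[2A,4A]$ is not high. Because $L$ has a strictly negative derivative at every high time, no later time is high. This proves the claim. ∎

### B.3 First-passage times

*Proof of Theorem 3, upper bound.* Choose $C_1\ge C_0+2$ so large that the frontier at $\ell=-C_1$ exceeds $m_*$. The target must be reached by the time $\ell$ falls to $-C_1$. Otherwise Lemma B1 would give $L\le-C_1+\Gamma<-C_0$.

Before the target is reached, Lemma B1 and $\ell\ge\Pi_0(r)$ give

$$L-\ell\le\Delta(r_1+4\varepsilon)+(C_2+1)\varepsilon\qquad\text{for }\ell\in[-C_1,C_0].$$

Thresholds above $C_0$ contribute at most $\kappa/\alpha$ to (B3). Therefore

$$\tau_\kappa(r_1)\le C\exp\big\{[\Delta(r_1+4\varepsilon)+(C_2+1)\varepsilon]/\kappa\big\}.$$

Let $\kappa\to0$ and then $\varepsilon\to0$, using the continuity of $\Delta$. ∎

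*Proof of Theorem 3, lower bound.* Let $m_*>\max\{m_0,0\}$. We may assume $\Delta(r_1)>0$. For $m_0\le r\le0$ we have $G(r)\le0\le\Pi_0(r)$. Hence $\Delta(r_1)$ is the supremum of $G(r)-\Pi_0(r)$ over $\max\{m_0,0\}<r<r_1$.

Fix such an $r$. Take $\varepsilon$ so small that $r-\varepsilon>\max\{m_0,0\}$ and $r+2\varepsilon<r_1$. Set $\ell=\Pi_0(r)$ and $\Sigma=e^{-\ell/\kappa}$.

For $\sigma\le\Sigma$, (B1) gives $W\le C\Sigma$ on $[m_0,r]$, so $L\ge\ell-o(1)$. By (B4) and (B2), $m\le r+2\varepsilon<r_1$ throughout $[0,\Sigma]$. The target is therefore not reached by clock time $\Sigma$.

Let $y\in[r-\varepsilon,r-\varepsilon/2]$. On $K\cap(-\infty,m_*]$, both $H(m)$ and $y(T(m)-y/2)$ are positive and decreasing in $m$. Thus, on $[0,\Sigma]$,

$$\Pi(y;\hat m)\ge\Pi(y;r+2\varepsilon)\ge G(r)-C_2\varepsilon.$$

Put $G_\varepsilon=G(r)-(C_2+1)\varepsilon$. By (B1), $\partial_\sigma W(y)\le-\varepsilon$ whenever $Q(y)\le G_\varepsilon$. Since $W(y,0)=o(\Sigma)$ and $W$ stays positive, $Q(y)\ge G_\varepsilon$ throughout $[\Sigma/2,\Sigma]$.

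On that interval, $Z\ge(\varepsilon/2)e^{G_\varepsilon/\kappa}$. Consequently,

$$\tau_\kappa(r_1)\ge\frac\kappa\alpha\int_{\Sigma/2}^{\Sigma}Z\,d\sigma\ge\frac{\kappa\varepsilon}{4\alpha}\exp\Big\{\frac{G_\varepsilon-\Pi_0(r)}{\kappa}\Big\}.$$

Let $\kappa\to0$, then $\varepsilon\to0$, and take the supremum over $r$. ∎

*Proof of Corollary 4.* Return to the original orientation, in which $H$ is decreasing.

In part 1, every $r\in[m_*,m_0]$ has $T(r)\le m_0$ and $H(r)\le\gamma P_0$. Thus $G(r)\le H(r)\,r(m_0-r/2)\le\Pi_0(r)$, and $\Delta=0$ for every target.

In part 2, $T(r_1)\ge m_*$ and $H(r_1)\ge\gamma P_0$. Thus $G(r_1)\ge\gamma P_0r_1(m_*-r_1/2)$, and $\Delta(r_1)\ge\gamma P_0r_1(m_*-m_0)$.

The claims follow from Theorems 1 and 3. ∎
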